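# Understanding the Integrality Gap of Random Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random binary program with $n$ variables and a fixed number $d$ of constraints typically has an optimum within $O(\log^2 n/n)$ of its linear relaxation. Bounds of this form go back to 1982. The leading constant, even for the knapsack problem, and the correct dependence on $d$ have remained open.

We determine both. The dual of the relaxation is a quantile regression, and its estimation error turns out to affect the gap at leading order. For a class of models containing the standard packing and Gaussian programs, and for every $d=o(n)$, we prove that the gap equals $\frac{3}{2\pi^2nf_\star}\big(H+o_P(d\log(n/d))\big)^2$. Here $f_\star$ is the density of the regression residual at zero, and $H\le(1+o(1))\,d\log(n/d)$ is explicit. For the random knapsack with capacity $\beta n$ and $1/6\le\beta<1/2$, the gap is asymptotic to $\frac{3}{2\pi^2}\frac{\log^2n}{n}$. We also describe which items an optimal integer solution changes.

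## 1 Introduction

This paper studies the additive integrality gap of the binary program
$$\max\{y^\top x:\ Ax\le b,\ x\in\{0,1\}^n\},\qquad A\in\mathbb R^{d\times n},\tag{1}$$
when the data are random. The gap is the amount by which the optimum increases when $x$ may range over $[0,1]^n$. It is the basic input to average-case analyses of exact algorithms, including branch-and-bound [7, 10].

Lueker [12] bounded the expected gap of the random knapsack by $O(\log^2n/n)$. Dyer and Frieze [9] extended this to $d$ packing constraints, with a factor exponential in $d$. For Gaussian data, Borst, Dadush, Huiberts and Tiwari [5] obtained $O(d^{2.5}(d+\log n)^2/n)$ when $n\ge Cd^{4.5}$. They asked whether this bound and their restriction on $b$ can be improved. They suggested rounding by both inserting and removing items, and noted the obstacle: the items that the relaxation selects are not independent.

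Our result has a parallel in uncertainty estimation. Bai, Mei, Wang and Xiong [2] showed that when $d/n$ is small, the estimation error of quantile regression, of order $\sqrt{d/n}$, does not average out. It shifts the coverage by an amount that is the same for all smooth noise distributions. The dual of the relaxation of (1) is a quantile regression whose coefficients are the prices of the constraints. We show that the same estimation error contributes a distribution-free term to the formula for the gap. Our contributions are the following.

- *We find the gap to first order for every $d=o(n)$* (Section 3). Its largest order is $d^2\log^2(n/d)/n$, and we obtain the constant. This answers the question of [5] and removes the exponential factor from [9].
- We separate the effect of the population prices from the effect of estimating them (Section 4). Estimation error alone can produce a gap of the largest order. We also find the limiting profile of the items on which the integer and fractional optima differ.
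- We develop two tools (Section 5). One decouples the items from the optimal basis, including the selected items. The other shows that a few random translates enlarge an exponentially small set until it has nearly full Gaussian measure.

### 1.1 Related work

**Gaps of random programs.** Goldberg and Marchetti-Spaccamela [10] complemented Lueker's result with lower bounds for $d=1$. Borst, Dadush and Mikulincer [6] proved bounds $\mathrm{poly}(d)\log^2n/n$, for $n\ge\mathrm{poly}(d)$, for centered log-concave columns and for discrete entries. Dey, Molinaro and Xu [8] recently extended the method of [9] to two-stage programs. To our knowledge, no earlier result identifies the leading constant or gives matching bounds as $d$ grows.

**Quantile regression in high dimension.** We take from [2] the regime and the attention to the estimation error. In their limiting equations the score is linear on a short window, so the multipliers of the interpolated points are nearly uniform. These multipliers correspond to our fractional variables. Their limit theorem is too coarse to detect individual integer solutions, and we prove a finer, one-sided version of this uniformity directly.

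**Random subset sums and isoperimetry.** Turner, Meka and Rigollet [14] found the discrepancy of Gaussian vectors in sublinear dimension by the second moment method. Subset sums with a prescribed target are treated in [5, 6, 9]. Tracking the measure of the reachable targets as items arrive is an idea of Lueker [13]. We combine it with the isoperimetric method for conductance of Lovász and Simonovits [11], in a form close to its use for Metropolis chains in [1]. Integration over possible bases is classical in the analysis of the simplex method [4].

## 2 Preliminaries

**The random program.** The items $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ are i.i.d., and $A=[a_1,\dots,a_n]$. We take
$$y_i=w^\top a_i+z_i,\qquad b=b_0+(1-\alpha)\sum_{i=1}^na_i,$$
where $z_i$ is independent of $a_i$ and $\alpha\in(0,1]$ is fixed. The vectors $w,b_0$ are deterministic and may depend on $n$. The classical models have $w=0$ and $\alpha=1$. Write $\mathrm{IP}$ for the value of (1), $\mathrm{LP}$ for the value of its relaxation, and $\mathrm{Gap}=\mathrm{LP}-\mathrm{IP}$.

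**The dual as quantile regression.** Let $r_i(u)=y_i-a_i^\top u$. By duality, $\mathrm{LP}=\min_{u\ge0}\{b^\top u+\sum_i r_i(u)_+\}$. With the pinball loss $\ell^\alpha(t)=t_+-(1-\alpha)t$, the optimal prices are therefore
$$\hat u\in\arg\min_{u\ge0}\widehat R_n(u),\qquad \widehat R_n(u)=\frac{b_0^\top u}{n}+\frac1n\sum_{i=1}^n\ell^\alpha(r_i(u)).$$
Let $R=\mathbb E\widehat R_n$ and $\hat r_i=r_i(\hat u)$. Let $\hat J=\{j:\hat u_j>0\}$ and $\hat k=|\hat J|$. The interpolated items $\hat B=\{i:\hat r_i=0\}$ are called *basic*.

**Flips.** An optimal fractional solution $\hat x$ has $\hat x_i=\mathbf 1\{\hat r_i>0\}$ outside $\hat B$. For $x\in\{0,1\}^n$, let $S(x)=\{i\notin\hat B:x_i\ne\hat x_i\}$. Substituting $y_i=\hat r_i+a_i^\top\hat u$ gives the standard identity
$$\mathrm{LP}-y^\top x=\hat u^\top(b-Ax)+\mathrm{cost}(S(x)),\qquad \mathrm{cost}(S)=\sum_{i\in S}|\hat r_i|.\tag{2}$$

**Notation.** All limits are taken as $n\to\infty$ with $1\le d=o(n)$. Logarithms are natural, and
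$$L=\log(n/d),\qquad \Lambda=dL,\qquad \|v\|_\Sigma^2=\mathbb E(a_1^\top v)^2.$$
For large $n$ we have $\log n\le\Lambda$. Also $\Lambda=o(n)$, and $(CL^C)^d=e^{o(\Lambda)}$ for every constant $C$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 The dual prices determine the gap

**Assumption A (Distributions).** The entries of $A$ are i.i.d. with a fixed density $p$, which is either uniform on $[0,1]$ or sub-Gaussian with finite Fisher information. The noise has a fixed density $g$ of bounded variation and a finite mean.

Given $a_i=a$, the density of $r_i(u)$ at $r$ is $g_{u,r}(a)=g(r+(u-w)^\top a)$. Its unconditional density is $f(u,r)=\mathbb Eg_{u,r}(a_1)$.

**Assumption B (Regular residual density).** The risk $R$ has a minimizer $u_\star$ over $\mathbb R^d_+$ with $\|u_\star\|=O(1)$, and $f_\star=f(u_\star,0)$ is bounded away from zero. Moreover, $\mathbb E|g_{u,r}(a_1)-g_{u_\star,0}(a_1)|\to0$ along every sequence with $\|u-u_\star\|_\Sigma+|r|\to0$.

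Appendix D verifies these assumptions for the models of [5, 9].

**Theorem 1 (First-order formula for the gap).** *Under Assumptions A and B, program (1) is feasible w.h.p., and*
$$\mathrm{Gap}=\frac{3}{2\pi^2nf_\star}\big(H+o_P(\Lambda)\big)^2,\qquad H=\frac{\hat k}{2}\log\frac nd+\sum_{j=1}^d\log\big(1+\sqrt n\,u_{\star j}\big).\tag{3}$$
*Furthermore, $0\le H\le(1+o(1))\Lambda$.*

Section 5 outlines the proof, and Appendices A–C give it in full.

**Implications.** About $e^H$ roundings must be tried before one of them fits the priced constraints closely enough. The gap is the budget that makes this many roundings available. The constant $3/(2\pi^2)$ has the same origin as the constant in the Hardy–Ramanujan formula for partitions into distinct parts.

**Comparison with existing bounds.** In the Gaussian model, Theorem 1 replaces $d^{2.5}(d+\log n)^2$ by $d^2\log^2(n/d)$, and the condition $n\ge Cd^{4.5}$ by $d=o(n)$. It also gives a matching lower bound. The results of [6] cover discrete and dependent entries and have explicit tail bounds, which ours do not.

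**Scope.** The error in (3) is additive. If $H=o_P(\Lambda)$, the theorem says only that $\mathrm{Gap}=o_P(\Lambda^2/n)$. We prove that the rounding exists but do not give an efficient way to find it.

## 4 Understanding the source of the gap

The sum in $H$ depends on the population prices. The term $\frac{\hat k}2\log(n/d)$ reflects estimation error: a positive fitted price is typically at least of order $n^{-1/2}$, however small its population value. We examine the two effects in turn. Proofs are in Appendix D.

### 4.1 Effect of the population prices

**Corollary 2 (Packing programs).** *Let the entries of $A$ and $y$ be independent and uniform on $[0,1]$. Let $b_j=\beta_jn$, where $\beta_0=\min_j\beta_j\in(0,1/2)$ is fixed.*

*(a) For every $d=o(n)$,*
$$\mathrm{Gap}\le(1+o_P(1))\,\frac{3}{2\pi^2\beta_0}\cdot\frac{d^2\log^2(n/d)}{n}.$$

*(b) If all $\beta_j=\beta_0$ and $d\log n=o(\sqrt n)$, then*
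$$\mathrm{Gap}=(1+o_P(1))\,\frac{3}{2\pi^2f_\star}\cdot\frac{d^2\log^2(n/d^{3/2})}{n}.$$
*Here $f_\star=\min\{1,\sqrt{6\beta_0}\}$ if $d=1$, and $f_\star\to1$ if $d\to\infty$.*

**Corollary 3 (Gaussian programs).** *Let the entries of $A$ and $y$ be independent standard Gaussians. Let $b$ be deterministic, put $b^-=\max\{-b,0\}$, and suppose $\|b^-\|\le(1-c)n/\sqrt{2\pi}$ for a fixed $c>0$. Then (3) holds with*
$$f_\star=\Big(\frac1{2\pi}-\frac{\|b^-\|^2}{n^2}\Big)^{1/2},\qquad u_\star=\frac{b^-}{nf_\star}.$$
*If $b=-\beta n\mathbf 1/\sqrt d$ for a fixed $\beta\in(0,1/\sqrt{2\pi})$, then for every $d=o(n)$,*
$$\mathrm{Gap}=(1+o_P(1))\,\frac{3}{2\pi^2f_\star}\cdot\frac{d^2\log^2(n/d)}{n}.$$

The corresponding condition in [5] is $\|b^-\|\le n/10$.

### 4.2 Effect of the estimation error

When $b=0$ in the Gaussian model, every population price vanishes, so $\hat u$ consists entirely of estimation error.

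**Corollary 4 (Estimation error alone creates a gap).** *In the setting of Corollary 3 with $b=0$, the total variation distance between the law of $\hat k$ and $\mathrm{Bin}(d,1/2)$ tends to zero, and*
$$\mathrm{Gap}=\frac{3\sqrt{2\pi}}{8\pi^2}\cdot\frac{(\hat k+o_P(d))^2\log^2(n/d)}{n}.$$

For fixed $d$, the normalized gap thus has a random, discrete limit. For $d\to\infty$ and $\kappa=d/n\to0$, it concentrates:
$$\frac{\mathrm{Gap}}{n}=(1+o_P(1))\,\frac{3\sqrt{2\pi}}{32\pi^2}\,\kappa^2\log^2\frac1\kappa.$$

### 4.3 Which items are flipped

For $h>0$, define
$$T=\frac{\Lambda}{nf_\star},\qquad \theta_h=\frac{3h}{\pi^2},\qquad \omega_h(t)=\frac1{1+e^{|t|/\theta_h}},$$
and set $\omega_0=0$.

**Theorem 5 (Profile of an optimal solution).** *Under Assumptions A and B, fix a bounded measurable function $\psi$. Uniformly over the optimal solutions $x$ of (1),*
$$\frac1\Lambda\sum_{i\in S(x)}\psi(\hat r_i/T)=\int_{\mathbb R}\psi(t)\,\omega_{H/\Lambda}(t)\,dt+o_P(1).$$
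*In particular, $\|x-\hat x\|_1=\frac{6\log2}{\pi^2}H+o_P(\Lambda)$.*

The profile is even, so to first order half of the flips are removals. An optimal rounding therefore uses both directions, as suggested in [5].

## 5 Proof overview of Theorem 1

**Decoupling.** We first localize $\hat u$ within distance $L\sqrt{d/n}$ of $u_\star$. We then compare the relaxation with an experiment in which the prices are fixed, the fractional variables are uniform, and the other items are independent. Because the estimation error is this small, the comparison loses only a factor $(CL)^d=e^{o(\Lambda)}$ (Lemma B.3).

**Counting and the lower bound.** Put
$$\Delta(h)=\frac{3h^2}{2\pi^2}\Lambda T=\frac{3(h\Lambda)^2}{2\pi^2nf_\star}.$$
There are about $e^{h\Lambda}$ sets of cost at most $\Delta(h)$. Uniformity of the fractional variables shows that each leaves an acceptable slack with probability at most $e^{-H+o(\Lambda)}$. A first moment argument then gives the lower bound.

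**Covering and the upper bound.** We choose slightly fewer than $e^H$ cheap sets. Each one repairs a small box of rounding errors. These boxes rarely overlap, so their union has Gaussian measure at least $e^{-2\eta\Lambda}$, with $\eta$ as small as we like. By isoperimetry, $O(\sqrt\eta\,\Lambda)$ further items raise this measure to $1-e^{-2\eta\Lambda}$. Their cost is negligible as $\eta\to0$. This step needs no local limit theorem, which is why every $d=o(n)$ is allowed.

## 6 Conclusion

Treating the dual prices as a quantile regression estimator yields the first-order integrality gap of random binary programs, including its constant and its dependence on the number of constraints. Natural next questions concern discrete or dependent entries, the regime $H=o(\Lambda)$, and ratios $d/n$ that stay bounded away from zero.

## Appendix A. Technical tools

Throughout the appendices $n$ is large, and $c,C$ denote positive constants independent of $n$ and $d$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

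### A.1 Two known inequalities

**Lemma A.1 (Bobkov–Chistyakov [3]).** *Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^k$ with densities bounded by $M_1,\dots,M_N$. The density of their sum is at most $\big(e^{-1}\sum_iM_i^{-2/k}\big)^{-k/2}$.*

The density $p$ is bounded. Hence, for $v\ne0$, the density of $v^\top a_1$ is at most $C/\|v\|$.

**Lemma A.2 (Gaussian isoperimetry; Borell, Sudakov–Tsirelson).** *Let $\gamma=N(0,\Lambda I_d)$. If $\gamma(V)\ge\Phi(q)$, then the open $\delta$-neighborhood of $V$ has measure at least $\Phi(q+\delta/\sqrt\Lambda)$.*

### A.2 Growth under a random translation

**Lemma A.3.** *Let $\zeta\sim\nu$ be a symmetric random vector in $\mathbb R^d$. Suppose that for all $v$,*
$$\mathbb E(v^\top\zeta)^2\le C_0\|v\|^2,\qquad \mathrm{TV}(\zeta,\zeta+v)\le C_0\|v\|.$$
*There is $c_2=c_2(C_0)>0$ with the following property. If $\Lambda\ge d$ is sufficiently large, $V$ is Borel, and $\gamma(V)=\Phi(q)$ with $|q|\le\sqrt\Lambda$, then*
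$$\nu\Big\{\zeta:\ \gamma\big(V\cup(V+\zeta)\big)\ge\Phi\big(q+c_2/\sqrt\Lambda\big)\Big\}\ge\frac1{20}.$$

*Proof.* Call $x$ *unstable* if $\nu\{\mathbf 1_V(x+\zeta)\ne\mathbf 1_V(x)\}\ge0.4$, and *stable* otherwise. Let $\mathcal U$ be the set of unstable points. If $x\in V$ and $x'\notin V$ are both stable, then $\mathrm{TV}(x+\zeta,x'+\zeta)>0.2$. Thus $\|x-x'\|\ge\delta:=\min\{1,0.2/C_0\}$.

Put $s=\delta/(2\sqrt\Lambda)$. If $\gamma(V\setminus\mathcal U)\le\Phi(q-s)$, then $\gamma(\mathcal U)\ge\Phi(q)-\Phi(q-s)$. Otherwise the open $\delta$-neighborhood of $V\setminus\mathcal U$ has measure at least $\Phi(q+s)$ and lies in $V\cup\mathcal U$. In that case $\gamma(\mathcal U)\ge\Phi(q+s)-\Phi(q)$.

Within distance $1/\sqrt\Lambda$ of $q$, the density $\varphi$ varies by a bounded factor. Also $\gamma\{\|x\|>10\Lambda\}\le e^{-40\Lambda}$. Therefore $\mathcal U'=\mathcal U\cap\{\|x\|\le10\Lambda\}$ satisfies
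$$\gamma(\mathcal U')\ge c\,\varphi(q)/\sqrt\Lambda.\tag{4}$$

Let $\phi$ be the density of $\gamma$, and define
$$F(\zeta)=\int\mathbf 1_V(x)\,\mathbf 1_{V^c}(x+\zeta)\min\{\phi(x),\phi(x+\zeta)\}\,dx\ \le\ \gamma\big((V+\zeta)\setminus V\big).$$
Then $F(\zeta)+F(-\zeta)$ is the integral of the same minimum over $\{x:\mathbf 1_V(x)\ne\mathbf 1_V(x+\zeta)\}$.

Suppose $\nu\{F\ge\tau\}<1/20$ for some $\tau>0$. By symmetry, $G=\{\zeta:F(\zeta)<\tau,\ F(-\zeta)<\tau\}$ has probability at least $0.9$. For $x\in\mathcal U'$, the variable
$$\log\frac{\phi(x)}{\phi(x+\zeta)}=\frac{x^\top\zeta+\|\zeta\|^2/2}{\Lambda}$$
has bounded $L^1(\nu)$ norm. So $\phi(x+\zeta)\ge c\phi(x)$ with probability at least $0.9$. With probability at least $0.2$, this inequality holds, $\zeta\in G$, and $\mathbf 1_V(x+\zeta)\ne\mathbf 1_V(x)$. Fubini's theorem gives
$$2\tau\ge\int_G\big(F(\zeta)+F(-\zeta)\big)\,d\nu\ge c\,\gamma(\mathcal U').$$
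By (4), this is impossible for $\tau=c'\varphi(q)/\sqrt\Lambda$ with $c'$ small. Finally, $\Phi(q)+\tau\ge\Phi(q+c_2/\sqrt\Lambda)$ for $c_2$ small. ∎

## Appendix B. Properties of the relaxation

### B.1 Columns conditioned on their residuals

By Assumption B, there is a constant $r_0>0$ such that
$$f(u,r)\ge f_\star/2\quad\text{whenever}\quad\|u-u_\star\|_\Sigma\le r_0,\ |r|\le r_0.\tag{5}$$
Given $r_i(u)=r$, the column $a_i$ has the law $\mu_{u,r}$ with density $g_{u,r}\,p^{\otimes d}/f(u,r)$. Write $\mu_\star=\mu_{u_\star,0}$.

**Lemma B.1.**

*(a) In the range (5), $\mu_{u,r}$ is $C$-sub-Gaussian about its mean, and the mean has norm at most $C\sqrt d$. Any $k\geq1$ coordinates of a signed sum of $N$ independent vectors with such laws have joint density at most $(C/\sqrt N)^k$.*

*(b) If $\|u-u_\star\|_\Sigma+|r|\to0$, then $\mathrm{TV}(\mu_{u,r},\mu_\star)\to0$, and the Euclidean distance between their means tends to zero.*

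*(c) For independent $a_1,\dots,a_4\sim\mu_\star$, the law $\nu$ of $\zeta=a_1+a_2-a_3-a_4$ satisfies the hypotheses of Lemma A.3 with $C_0=O(1)$.*

*Proof.* Part (a) follows from $\mu_{u,r}\le Cp^{\otimes d}$ and Lemma A.1.

For (b), consider the densities of the two laws relative to $p^{\otimes d}$. They are bounded and their difference tends to zero in $L^1$, hence also in $L^2$. The claim about the means follows from Cauchy–Schwarz, applied to $v^\top(a-\mathbb E_{p^{\otimes d}}a)$ for unit vectors $v$.

For (c), only the total variation bound needs proof. Let $(s_1,\dots,s_4)=(1,1,-1,-1)$. We first find functions $\chi_1,\dots,\chi_4\ge0$ with sum one, and $Y\in L^2(p^{\otimes4})$, such that
$$\mathbb E\sum_ls_l\chi_l\,\partial_lG=\mathbb E[YG]\tag{6}$$
under $p^{\otimes4}$, for every bounded smooth $G$ with bounded gradient.

If $p$ has finite Fisher information, take $\chi_l=1/4$ and $Y=-\frac14\sum_ls_l(p'/p)(t_l)$. If $p$ is uniform, put $e_l=t_l(1-t_l)$ and take $\chi_l=e_l/\sum_{l'}e_{l'}$ and $Y=-\sum_ls_l\partial_l\chi_l$. The boundary terms in the integration by parts vanish. Moreover $|Y|\le4/\sum_le_l\le\prod_le_l^{-1/4}$, which is square integrable. In both cases, taking $G=1$ shows $\mathbb EY=0$.

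Now let $a_1,\dots,a_4$ be independent with law $p^{\otimes d}$. Put $\vartheta=u_\star-w$ and
$$W=\prod_{l=1}^4g(\vartheta^\top a_l),\qquad X=\sum_{j=1}^dv_j\sum_{l=1}^4s_l\,\chi_l(a_{1j},\dots,a_{4j})\frac{\partial}{\partial a_{lj}}.$$
Then $X\zeta=v$ and $|X(\vartheta^\top a_l)|\le\|\vartheta\|\|v\|$. Suppose first that $g$ is smooth with bounded derivative. For a smooth, compactly supported $F$ with $|F|\le1$, apply (6) in each coordinate $j$ to $F(\zeta)W$. This gives
$$\big|\mathbb E[W\,\partial_vF(\zeta)]\big|\le C\,\mathbb E\Big|\sum_jv_jY_j\Big|+C\|\vartheta\|\|v\|\,\mathbb E|g'(\vartheta^\top a_1)|\le C(1+\|g'\|_1)\|v\|.$$
Here the $Y_j$ are independent copies of $Y$, and we used that the density of $\vartheta^\top a_1$ is at most $C/\|\vartheta\|$.

Mollification extends the bound to $g$ of bounded variation when $\vartheta\ne0$. When $\vartheta=0$, $W$ is constant and no mollification is needed. Dividing by $f_\star^4$ gives $|\int\partial_vF\,d\nu|\le C\|v\|$. Apply this to the translates $F(\cdot+tv)$ and integrate over $t\in[0,1]$. ∎

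### B.2 The estimation error and the optimal basis

**Lemma B.2.** *There are constants $c_1,C_1>0$ such that the following event $\mathcal G$ holds w.h.p.*

1. *The relaxation is feasible, $\hat u$ is unique, and $\|\hat u-u_\star\|_\Sigma\le L\sqrt{d/n}$.*
2. *At least $2c_1n$ residuals $\hat r_i$ lie in $(0,r_0)$.*
3. *$|\hat B|=\hat k$, and the submatrix $A_{\hat J\hat B}$ is invertible.*
4. *$\max_i\|a_i\|^2\le C_1\Lambda$.*

*Proof.* For small $\epsilon$ and $\|v\|_\Sigma=1$, we have $\mathbb P(|a_1^\top v|\le\epsilon)\le C\sqrt\epsilon$. This follows from the density bound if $\mathrm{Var}(a_1^\top v)\ge\epsilon$, and from Chebyshev's inequality otherwise. Since $g$ is bounded, (5) then gives $\mathbb E[(a_1^\top v)^2g_{u,0}(a_1)]\ge c\|v\|_\Sigma^2$ for all $v$, whenever $\|u-u_\star\|_\Sigma\le r_0$.

Put $\rho=L\sqrt{d/n}=o(1)$. If $u_\star+v\ge0$ and $\|v\|_\Sigma=\rho$, then Taylor's formula and the optimality of $u_\star$ give
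$$R(u_\star+v)-R(u_\star)\ge\int_0^1(1-s)\,\mathbb E\big[(a_1^\top v)^2g_{u_\star+sv,0}(a_1)\big]ds\ge c\rho^2.$$
By symmetrization and contraction,
$$\mathbb E\sup_{\|v\|_\Sigma\le\rho}\big|(\widehat R_n-R)(u_\star+v)-(\widehat R_n-R)(u_\star)\big|\le4\rho\sqrt{d/n}=4\rho^2/L.$$
By convexity, w.h.p. dual minimizers exist and all lie within $\rho$ of $u_\star$. The relaxation is then feasible by duality.

The slabs $\{(a,y):0<y-a^\top u<r_0\}$ form a class of VC dimension $O(d)=o(n)$. So item 2 holds for every minimizer, by (5) and uniform convergence. Item 4 is a sub-Gaussian union bound, since $d+\log n\le2\Lambda$.

Consider any minimizer, with support $J$ and basic set $B$. Almost surely, any $|J|+1$ of the vectors $(a_{iJ},y_i)$ are linearly independent, so $|B|\le|J|$. Let $P$ be the set of items with positive residual, which is nonempty by item 2. Complementary slackness places $b_J-\sum_{i\in P}a_{iJ}$ in the span of $\{a_{iJ}:i\in B\}$. Each column in $P$ enters this vector with coefficient $-\alpha\ne0$. For fixed $(J,B,P)$ with $|B|<|J|$, this event has probability zero. Hence $|B|=|J|$.

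All square submatrices of $A$ are almost surely invertible. There are thus finitely many minimizers, and by convexity only one. ∎

### B.3 Decoupling

A *frame* is a tuple $(J,u,M,\xi)$. Here $J\subseteq[d]$ has size $k$, the matrix $M\in\mathbb R^{d\times k}$ has columns of squared norm at most $C_1\Lambda$, $\xi\in[0,1]^k$, and $u$ belongs to
$$U_J=\big\{u\ge0:\ \mathrm{supp}(u)=J,\ \|u-u_\star\|_\Sigma\le L\sqrt{d/n}\big\}.$$
On $\mathcal G$, the relaxation has the frame $(\hat J,\hat u,A_{\hat B},\hat x_{\hat B})$. We relabel its nonbasic items $1,\dots,n-k$ in their original order. Let $Q_u$ be the law of $n-k$ i.i.d. items with residuals $r_i=r_i(u)$. In a frame, costs are computed from these residuals, and $H$ is defined by (3) with $\hat k=k$.

A function of the frame and the nonbasic items is *local* if it depends only on the frame, the residual vector $r$, and the columns in a set $I(J,u,r)$ of size at most $c_1n$. We set it to zero on tuples that are not frames.

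**Lemma B.3 (Decoupling).** *For every local $\Psi\ge0$,*
$$\mathbb E[\Psi\mathbf 1_{\mathcal G}]\le\sum_{J\subseteq[d]}\Big(\frac{C\sqrt n}{k}\Big)^k\int_{U_J}\mathbb E_M\Big[\det(M_J)^2\int_{[0,1]^k}\mathbb E_{Q_u}\Psi\,d\xi\Big]du.\tag{7}$$
*Here $M$ has i.i.d. entries with density $p$, and $M_J$ consists of its rows in $J$. For $k=0$, the prefactor and determinant equal one, and integrals are evaluations.*

*Proof.* Fix $J$ and $B$ of size $k$, and put $M=A_B$. Define $u$, supported on $J$, by $M_J^\top u_J=y_B$. Define
$$\xi=M_J^{-1}\Big(b-\sum_{i\notin B:\ r_i(u)>0}a_i\Big)_J.$$
On $\mathcal G\cap\{\hat J=J,\hat B=B\}$, these equal $\hat u$ and $\hat x_{\hat B}$. Of the conditions defining this event, we keep only that $(J,u,M,\xi)$ is a frame and that at least $2c_1n$ nonbasic residuals lie in $(0,r_0)$.

Given $M$, the density of $u_J$ is at most $\|g\|_\infty^k|\det M_J|$. Given $(M,u)$, the other items have law $Q_u$.

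Condition further on $r$ and on the columns in $I$. The remaining columns are independent. At least $c_1n$ of them have $r_i\in(0,r_0)$, and these enter $M_J\xi$ with coefficient $-\alpha$. By Lemma B.1(a), the conditional density of $\xi$ is at most $|\det M_J|(C/\sqrt n)^k$.

Summing over the $\binom nk\le(en/k)^k$ choices of $B$ proves (7). ∎

We record three estimates for use with (7). First, Hadamard's inequality gives
$$\mathbb E\det(M_J)^2\le(Ck)^k.\tag{8}$$

Second, let $D(u)=\sum_{j\in J}\log\big(1+1/(\sqrt n\,u_j)\big)$. On $U_J$ we have $\sqrt n\|u-u_\star\|_1\le CLd$. With $v=\sqrt n\,u$, it follows that
$$e^{D(u)/2}\le e^{Cd}\prod_{j\in J}(1+1/v_j)^{1/2}e^{-|v_j-\sqrt nu_{\star j}|/L}.$$
Each factor has integral at most $CL$ over $v_j>0$. Hence
$$\sum_J(C\sqrt n)^k\int_{U_J}e^{D(u)/2}\,du\le(C'L)^d=e^{o(\Lambda)}.\tag{9}$$

Third, Jensen's inequality gives, on $U_J$,
$$\sum_{j=1}^d\big|\log(1+\sqrt nu_j)-\log(1+\sqrt nu_{\star j})\big|\le d\log(1+CL)=o(\Lambda).$$
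Therefore, uniformly over frames,
$$\begin{aligned}H_+(u)&:=\sum_{j\in J}\log\big(1+nu_j/\sqrt d\big)\le H+o(\Lambda),\\ H_-(u)&:=\sum_{j\in J}\log\big(nu_j/\sqrt d\big)=H-D(u)+o(\Lambda).\end{aligned}\tag{10}$$

Call an event *overwhelming* if it fails with $Q_u$-probability at most $e^{-c\Lambda}$, uniformly over frames. The constant $c$ may depend on any fixed parameters.

**Corollary B.4.** *An overwhelming local event holds w.h.p. for the actual relaxation. Moreover, $D(\hat u)=o_P(\Lambda)$.*

*Proof.* Apply (7)–(9) to the indicator of failure. For the second claim, apply them to $e^{D(u)/2}$ and use Markov's inequality. ∎

### B.4 Counting cheap sets

**Lemma B.5.** *Fix $\epsilon>0$. The following events are overwhelming.*

*(a) For a fixed bounded integrable $\psi\ge0$:* $\big|\sum_i\psi(r_i/T)-\Lambda\int\psi\big|\le\epsilon\Lambda$.

*(b) For fixed $h>0$, $\lambda\in[0,1]$, and measurable $\psi$ with $|\psi|\le1$:*
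$$\sum_{S:\ \mathrm{cost}(S)\le\Delta(h)}e^{\lambda\sum_{i\in S}\psi(r_i/T)}\le\exp\Big\{\Lambda\Big(h+\lambda\int\psi\,\omega_h+h\lambda^2+\epsilon\Big)\Big\}.$$

*Proof.* The sum in (a) has mean $(n-k)T\int\psi(t)f(u,Tt)\,dt$. Since $T\to0$, Assumption B and dominated convergence show that this is $\Lambda\int\psi+o(\Lambda)$, uniformly over frames. The summands are bounded and the variance is $O(\Lambda)$, so Bernstein's inequality applies.

For (b), note that $\Delta(h)/(\theta_hT)=h\Lambda/2$. The left side is therefore at most
$$e^{h\Lambda/2}\prod_i\Big(1+e^{\lambda\psi(r_i/T)-|r_i|/(\theta_hT)}\Big).$$
Apply (a) to $t\mapsto\log(1+e^{\lambda\psi(t)-|t|/\theta_h})$. At $\lambda=0$, its integral equals $\pi^2\theta_h/6=h/2$ and has $\lambda$-derivative $\int\psi\,\omega_h$. On $[0,1]$, the second derivative is at most $2e\theta_h\le2h$. ∎

## Appendix C. Proof of Theorem 1

Jensen's inequality gives
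$$H\le\Lambda/2+d\log\big(1+\|u_\star\|\sqrt{n/d}\big)\le(1+o(1))\Lambda.$$
It remains to show, for each small fixed $\epsilon>0$, that w.h.p.
$$\Delta\big((H/\Lambda-3\epsilon)_+\big)\le\mathrm{Gap}\le\Delta(H/\Lambda+5\epsilon).\tag{11}$$
Below, $h$ is always a multiple of $\epsilon$ in $(0,2]$. It takes finitely many values, so we may choose it according to the frame.

Put $\sigma_i=-\mathrm{sign}(r_i)$ and $v_S=\sum_{i\in S}\sigma_ia_i$. A binary vector $x$ with basic part $x'$ and flip set $S$ satisfies
$$b-Ax=(b-A\hat x)+M(\xi-x')-v_S.\tag{12}$$
The first term is nonnegative and vanishes on $J$.

### C.1 The lower bound

**Proposition C.1.** *Fix $\epsilon>0$. Let $\mathcal F=\mathcal F(J,u,r)$ be a family of at most $e^{H-\epsilon\Lambda}$ sets of nonbasic items. Then w.h.p. no feasible binary $x$ has both $S(x)\in\mathcal F$ and $\mathrm{LP}-y^\top x\le\Delta(2)$.*

*Proof.* By Lemma B.5(a) and Corollary B.4, w.h.p. at most $3\Lambda$ nonbasic residuals lie in $[-T,T]$. Every set of cost at most $\Delta(2)$ then has $O(\Lambda)$ elements. So we may delete from $\mathcal F$ all sets with more than $c_1n$ elements. We may also restrict to $D(u)\le\epsilon\Lambda/2$.

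If such an $x$ exists, (2) and (12) give
$$M_J(\xi-x')-(v_S)_J\in\big\{s\in\mathbb R_+^J:\ u_J^\top s\le\Delta(2)\big\}.\tag{13}$$
This simplex has volume
$$\frac{\Delta(2)^k}{k!\prod_{j\in J}u_j}\le\Big(\frac{CL^2d^{3/2}}{k}\Big)^ke^{-H_-(u)}.$$

For each fixed $S$ and $x'$, apply (7) to the indicator that (13) holds, $S\in\mathcal F$, and $D(u)\le\epsilon\Lambda/2$. This indicator is local. Its integral over $\xi$ is at most the volume above divided by $|\det M_J|$.

By (8), $k^{-k}\,\mathbb E|\det M_J|\le(C/\sqrt k)^k$. Also $(d/k)^k\le e^d$. Summing over $S$ and the $2^k$ choices of $x'$ bounds the probability by
$$\sum_J(C\sqrt n)^k\int_{U_J}(CL^2)^d\,e^{H-\epsilon\Lambda-H_-(u)}\,\mathbf 1\{D(u)\le\epsilon\Lambda/2\}\,du.$$
By (9) and (10), this is at most $e^{-\epsilon\Lambda/2+o(\Lambda)}$. ∎

The proposition also applies when the bound on $|\mathcal F|$ holds only w.h.p., since we can replace $\mathcal F$ by the empty family when it fails.

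Let $h$ be the largest multiple of $\epsilon$ with $h\le H/\Lambda-2\epsilon$. If $h\le0$, the lower bound in (11) is trivial. Otherwise let $\mathcal F$ consist of the sets of cost at most $\Delta(h)$. Lemma B.5(b) with $\lambda=0$ and Corollary B.4 give $|\mathcal F|\le e^{H-\epsilon\Lambda}$ w.h.p. Proposition C.1 and (2) then give $\mathrm{Gap}>\Delta(h)$, as required.

### C.2 The upper bound

Fix a frame and work under $Q_u$. Let $h$ be the smallest multiple of $\epsilon$ with $h\ge H/\Lambda+2\epsilon$.

Independent randomized rounding of $\xi$ shows that there is $x'\in\{0,1\}^k$ for which $t=M(\xi-x')$ satisfies $\|t\|^2\le C_1d\Lambda=o(\Lambda^2)$. Define the box
$$\Pi=\prod_{j=1}^d\Big[0,\ \frac{\sqrt d}{1+nu_j/\sqrt d}\Big].$$
Its volume is $d^{d/2}e^{-H_+(u)}$. Every $s\in\Pi$ satisfies $\|s\|\le d=o(\Lambda)$ and $u^\top s\le d^2/n=o(\Lambda T)$. We will find a cheap set $S$ with $t\in v_S+\Pi$.

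We use three constants, chosen in this order: $K$ large, $\epsilon'\in(0,1)$ small, and $\eta\in(0,1/4)$ small.

**Step 1. Many cheap, well-separated sets.** Rank the positive residuals and the negative residuals separately, by absolute value. Apply Lemma B.5(a) to finitely many intervals. Overwhelmingly, the item of rank $j$ on either side has
$$|r_i|\le(j/\Lambda+\epsilon')T\qquad\text{for all }j\le(K+1)\Lambda.\tag{14}$$
From now on, condition on residuals satisfying (14). The columns are then independent, with laws $\mu_{u,r_i}$.

The *core* consists of the items of rank at most $K\Lambda$. Form a random subset of the core by including each item of rank $j$ independently with probability $\omega_h(j/\Lambda)$. Write $\mathrm{ent}$ for the binary entropy. The identities
$$\int_0^\infty\frac{s\,ds}{1+e^s}=\int_0^\infty\log(1+e^{-s})\,ds=\frac{\pi^2}{12}$$
give
$$2\int_0^\infty s\,\omega_h(s)\,ds=\frac{3h^2}{2\pi^2},\qquad 2\int_0^\infty\mathrm{ent}(\omega_h(s))\,ds=h.$$
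Choose $K$ so that the entropy of the random subset is at least $(h-\epsilon/2)\Lambda$. Then choose $\epsilon'$ so that its expected cost is at most $\Delta(h+\epsilon/2)$.

Its log-probability, its cost divided by $T$, and its imbalance $\sum_{i\in S}\sigma_i$ each have variance $O(\Lambda)$. The imbalance has mean zero. By Chebyshev's inequality, with probability at least $1/2$ the random subset has probability mass at most $e^{-(h-\epsilon)\Lambda}$ and satisfies
$$\mathrm{cost}(S)\le\Delta(h+\epsilon),\qquad\Big|\sum_{i\in S}\sigma_i\Big|\le L^{1/4}\sqrt\Lambda.\tag{15}$$
So at least $\frac12e^{(h-\epsilon)\Lambda}\ge\frac12e^{H+\epsilon\Lambda}$ subsets of the core satisfy (15).

A Hamming ball of radius $d$ in the core has at most $(2eKL)^d=e^{o(\Lambda)}$ elements. By (10), greedy selection gives a family $\mathcal F$ of exactly $\lceil e^{H_+(u)-\eta\Lambda}\rceil$ sets that satisfy (15) and pairwise differ in at least $d$ items. This family does not depend on the columns.

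**Step 2. Their boxes cover substantial measure.** Let $S$ be any set of items from (14) that satisfies the imbalance bound in (15). Lemma B.1(a,b) gives
$$\|\mathbb Ev_S\|\le CL^{1/4}\sqrt{d\Lambda}+o(\Lambda)=o(\Lambda).$$
A sub-Gaussian bound over a $1/2$-net of the sphere then gives
$$\mathbb P(\|v_S\|>\eta\Lambda)\le2\cdot5^de^{-c\eta^2\Lambda}.\tag{16}$$

For distinct $S,S'\in\mathcal F$, the vector $v_S-v_{S'}$ has density at most $(C/\sqrt d)^d$ by Lemma B.1(a). The boxes $v_S+\Pi$ and $v_{S'}+\Pi$ therefore meet with probability at most $C^de^{-H_+(u)}$. So a given box meets some other box with probability at most $C^de^{-\eta\Lambda}$.

By Markov's inequality, overwhelmingly at least half of the boxes meet no other box and lie in the ball $\mathcal B$ of radius $2\eta\Lambda$ about the origin. Their total volume is at least $\frac12d^{d/2}e^{-\eta\Lambda}$. On $\mathcal B$, the density of $\gamma=N(0,\Lambda I_d)$ is at least
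$$(2\pi\Lambda)^{-d/2}e^{-2\eta^2\Lambda}=d^{-d/2}e^{-2\eta^2\Lambda-o(\Lambda)}.\tag{17}$$
Hence $V_0=\bigcup_{S\in\mathcal F}(v_S+\Pi)$ overwhelmingly satisfies
$$\gamma(V_0)\ge e^{-2\eta\Lambda}\ge\Phi\big(-2\sqrt{\eta\Lambda}\big).$$

**Step 3. A few more items give nearly full measure.** Let $c_2$ be the constant of Lemma A.3 for the law $\nu$ in Lemma B.1(c). It does not depend on $\eta$. Put $m=\lceil200\sqrt\eta\,\Lambda/c_2\rceil$.

Take the next $2(m+d)$ items beyond the core on each side. For small $\eta$, they are covered by (14). Split them into $m+d$ quadruples, each with two items from either side. Let $\zeta_l$ be the sum of $\sigma_ia_i$ over the $l$th quadruple. These vectors are independent of each other and of $V_0$. By Lemma B.1(b), each has a law within $o(1)$ of $\nu$ in total variation.

For $1\le l\le m$, set
$$V_l=V_{l-1}\cup(V_{l-1}+\zeta_l).$$
The sequence $q_l=\Phi^{-1}(\gamma(V_l))$ is nondecreasing and starts at or above $-2\sqrt{\eta\Lambda}$. While it is below $2\sqrt{\eta\Lambda}$, Lemma A.3 shows that each step increases it by at least $c_2/\sqrt\Lambda$ with conditional probability at least $1/25$.

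Reaching $2\sqrt{\eta\Lambda}$ takes at most $\lceil4\sqrt\eta\,\Lambda/c_2\rceil\le m/50+1$ such increases. By Chernoff's bound, overwhelmingly
$$\gamma(V_m^c)\le e^{-2\eta\Lambda}.$$

**Step 4. Hitting the target.** Let $Z=\zeta_{m+1}+\dots+\zeta_{m+d}$. It is independent of $V_m$ and has density at most $(C/\sqrt d)^d$. By (16), overwhelmingly $t-Z\in\mathcal B$. On the event of Step 3, (17) gives
$$\mathbb P\big(t-Z\in\mathcal B\setminus V_m\mid V_m\big)\le e^{2\eta^2\Lambda+o(\Lambda)}\,\gamma(V_m^c)\le e^{-\eta\Lambda}.$$
So overwhelmingly $t-Z\in V_m$. This means that $t\in v_S+\Pi$, where $S$ is the union of a member of $\mathcal F$, some of the first $m$ quadruples, and the last $d$ quadruples. For small $\eta$,
$$\mathrm{cost}(S)+\frac{d^2}n\le\Delta(h+\epsilon)+4(m+d)(K+2)T+\frac{d^2}n\le\Delta(h+2\epsilon).$$

The existence of such an $S$ among the $O(\Lambda)$ items in (14) is an overwhelming local event. By Corollary B.4, it holds w.h.p. for the actual relaxation. The resulting binary vector is feasible by (12). By (2), its value is within $\Delta(h+2\epsilon)\le\Delta(H/\Lambda+5\epsilon)$ of $\mathrm{LP}$. This proves (11) and Theorem 1. ∎

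## Appendix D. Proofs for Section 4

We will use the following consequence of Lemma B.2. On $\mathcal G$,
$$(d-\hat k)\min_ju_{\star j}^2\le\|\hat u-u_\star\|^2\le CL^2d/n.\tag{18}$$

### D.1 Proof of Corollary 2

Here $g=\mathbf 1_{[0,1]}$, and Assumption A is immediate. Since $R(u)\ge\beta_0\|u\|_1$ and $R(0)=1/2$, a minimizer exists and satisfies $\|u_\star\|_1\le1/(2\beta_0)$.

Write $a=a_1$ and $W=a^\top u_\star$. The optimality conditions are
$$\mathbb E[a_j(1-W)_+]\le\beta_j,\quad\text{with equality if }u_{\star j}>0.\tag{19}$$
For an index with $\beta_j=\beta_0$, they give $1/2-\mathbb EW\le\beta_0$, that is, $\|u_\star\|_1\ge1-2\beta_0$. For an index with $u_{\star j}>0$, they give $f_\star=\mathbb P(W\le1)\ge\beta_0$.

For the continuity condition, let $\delta>0$ be small. Then
$$\mathbb E|g_{u,r}-g_{u_\star,0}|\le\mathbb P\big(|r+a^\top(u-u_\star)|>\delta\big)+\mathbb P\big(\mathrm{dist}(W,\{0,1\})\le\delta\big).$$
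The first term tends to zero along the sequences in Assumption B. If $\|u_\star\|\ge\sqrt\delta$, the density bound shows that the second term is $O(\sqrt\delta)$.

Otherwise $\mathrm{Var}\,W\le\delta$, so the left side of (19) equals $\frac12(1-\mathbb EW)_++O(\sqrt\delta)$ for every $j$. The two indices used above then force
$$\mathbb EW=1-2\beta_0+O(\sqrt\delta).\tag{20}$$
By Chebyshev's inequality, the second term is $O(\delta)$. This verifies Assumption B, and part (a) follows from Theorem 1.

In part (b), convexity and symmetry let us take all coordinates of $u_\star$ equal, and hence of order $1/d$. By (18), $d-\hat k=O_P(L^2d^3/n)=o_P(d)$. Therefore
$$H=\frac d2\log\frac nd+d\log\frac{\sqrt n}d+o_P(\Lambda)=d\log\frac n{d^{3/2}}+o_P(\Lambda),$$
and the main term is at least $\Lambda/4$.

If $d\to\infty$, then $\|u_\star\|\to0$, and (20) gives $f_\star\to1$. If $d=1$, the left side of (19) is $1/2-u_\star/3$ for $u_\star\le1$ and $1/(6u_\star^2)$ for $u_\star\ge1$. So $f_\star=\min\{1,1/u_\star\}=\min\{1,\sqrt{6\beta_0}\}$. ∎

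### D.2 Proof of Corollary 3

Here $R(u)=b^\top u/n+\sqrt{(1+\|u\|^2)/(2\pi)}$, and its gradient is $b/n+f(u,0)\,u$. The stated $u_\star$ and $f_\star$ solve the optimality conditions. Since $g$ is Lipschitz, Assumption B holds.

For $b=-\beta n\mathbf 1/\sqrt d$, every $u_{\star j}$ is of order $d^{-1/2}$. By (18), $d-\hat k=O_P(L^2d^2/n)=o_P(d)$. Both terms of $H$ are thus $\Lambda/2+o_P(\Lambda)$. ∎

### D.3 Proof of Corollary 4

Since $u_\star=0$ and $f_\star=1/\sqrt{2\pi}$, the formula for the gap is (3).

To find the law of $\hat k$, multiply the rows of $A$ by signs $s\in\{\pm1\}^d$. Each of these $2^d$ instances has the original law. We claim that almost surely at most one of them satisfies $\mathcal G$ and has $\hat J$ equal to a given set $J$.

For such an instance, $(s_j\hat u_j)_{j\in J}$ is a strict local minimizer of the convex function $v\mapsto\sum_i(y_i-a_{iJ}^\top v)_+$ on $\mathbb R^J$. It is thus the unique global minimizer. Consequently $s_J$ and the nonzero vector $\hat x$ are determined by $y$ and the rows of $A$ in $J$. For $j\notin J$, the number $(A\hat x)_j$ is then almost surely nonzero, and the constraint $s_j(A\hat x)_j\le0$ determines $s_j$. This proves the claim.

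It follows that $\mathbb P(\mathcal G,\hat J=J)\le2^{-d}$ for every $J$. Since $\mathbb P(\mathcal G)\to1$, the law of $\hat J$ is within $o(1)$ of uniform in total variation. ∎

### D.4 Proof of Theorem 5

We may assume $|\psi|\le1$. Fix a small $\delta>0$ and put $\epsilon=\delta^2/32$. Let $h$ be the smallest multiple of $\epsilon$ with $h\ge H/\Lambda+\epsilon$. By Theorem 1, w.h.p. $\mathrm{Gap}\le\Delta(h)$. Then, by (2), every optimal $x$ has $\mathrm{cost}(S(x))\le\Delta(h)$.

Let $\mathcal F$ consist of the sets $S$ of cost at most $\Delta(h)$ with
$$\sum_{i\in S}\psi(r_i/T)\ge\Lambda\Big(\int\psi\,\omega_h+\delta\Big).$$
Apply Lemma B.5(b) with $\lambda=\delta/4$, together with Corollary B.4. Since $h\le2$, w.h.p.
$$|\mathcal F|\le e^{(h+\epsilon-\delta^2/8)\Lambda}\le e^{H-\epsilon\Lambda}.$$
By Proposition C.1, w.h.p. no optimal solution has its flip set in $\mathcal F$. The same argument applies to $-\psi$.

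The function $\omega_h$ increases with $h$, and $\int\omega_h=6h\log2/\pi^2$. Hence $\int|\omega_h-\omega_{H/\Lambda}|\le\epsilon$. Since $\delta$ is arbitrary, the first claim follows. For the second, take $\psi=1$ and note that the basic coordinates contribute at most $d=o(\Lambda)$. ∎
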